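# A Hoeffding-type Inequality and Its Range for Randomized Orthogonal Array Sampling Designs on $[0,1]^3$

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $f:[0,1]^3\to[-1,1]$ be measurable, and let $\hat\mu$ be the estimator of $\mu=\int f$ given by a randomized orthogonal array $A\in OA(q^2,3,q,2)$. Fix a sufficiently large constant $K$. We ask how far in $z$ the Hoeffding-type bound $P(q|\hat\mu-\mu|\ge z)\le 2e^{-z^2/K}$ holds uniformly in $f$, as $q\to\infty$. The mean and variance of $\hat\mu$ do not depend on $A$, but this range does. For the multiplication table of a group it has order $(qm)^{1/4}$, where $m$ is the least degree of a nontrivial irreducible representation. For almost all arrays it has order $q^{3/8}\sqrt{\log q}$. Abelian groups give the smallest possible order, and almost all arrays give the largest. These results follow from two-sided tail estimates in terms of a discrepancy of $A$.

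**Keywords :** Computer experiment, orthogonal array sampling designs, concentration inequality, Latin square, discrepancy.

**2020 Mathematics Subject Classification :** 60E15, 62K15, 65C05, 05B15.

## 1 Introduction and Main Results

A basic task in computer experiments is to estimate $\mu=\int_{[0,1]^3}f(x)\,dx$ from a limited number of values of $f$. Owen [15] and Tang [20] proposed selecting the points with an orthogonal array. We study the following design, in the form used by Loh [11].

Let $q\ge2$ and $[q]=\{0,\dots,q-1\}$. An array $A\in OA(q^2,3,q,2)$ is a $q^2\times3$ matrix over $[q]$ in which any two columns contain every ordered pair exactly once. We identify $A$ with its set of rows. Thus $A=\{(i,j,L(i,j)):i,j\in[q]\}$ for a Latin square $L$. Let

(a) $\pi_1,\pi_2,\pi_3$ be uniform random permutations of $[q]$,

(b) $X(x,y,\zeta)$ be uniform on the cell $q^{-1}\big((x,y,\zeta)+[0,1]^3\big)$ for $x,y,\zeta\in[q]$, and

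(c) all of these be independent.

The estimator is
$$\hat\mu=\frac1{q^2}\sum_{(i,j,k)\in A}f\big(X(\pi_1(i),\pi_2(j),\pi_3(k))\big).$$
It is unbiased, and its variance $\sigma^2$ is the same for every $A$. For square integrable $f$, $q\sigma$ tends to the $L^2$ norm of the three-factor interaction of $f$ (see [11], [15]). So $1/q$ is the natural scale of the error.

Suppose that $\sigma>0$ and put $W=(\hat\mu-\mu)/\sigma$. Loh [11] proved a central limit theorem for $W$. Extensions to other arrays are due to Loh [12] and He and Qian [5]. Laipaporn and Neammanee [8] obtained a bound which improves as one moves into the tail.

**Theorem 1.1** *(Laipaporn and Neammanee [8]) If $\int f^4<\infty$, there is a constant $C$ such that, for $z,\lambda\ge0$ and as $q\to\infty$,*
$$P(z\le W\le z+\lambda)\le\frac{C\lambda}{1+z}+\frac1{1+z}\,O\Big(\frac1{\sqrt q}\Big).$$

Non-uniform normal approximations under moment conditions were studied further by Rerkruthairat and Thongtha [17]. In Theorem 1.1 the array is arbitrary, and nothing in the bound depends on it. We ask how fast the tail really decays when $f$ is bounded, and whether the array then matters.

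From now on $f$ is measurable and $|f|\le1$. With $q^2$ independent points, Hoeffding's inequality [6] gives
$$P(q|\hat\mu-\mu|\ge z)\le2e^{-z^2/K}\tag{1.1}$$
for all $z\ge0$, with $K=2$. For the array design, the bounded difference inequality for permutations [13] gives only an exponent of order $z^2/q$. Define the *Gaussian range* $z_K(A)$ as the supremum of all $z_0$ such that (1.1) holds for every $z\in[0,z_0]$ and every $|f|\le1$.

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. *Almost all arrays* means a proportion of $OA(q^2,3,q,2)$ tending to one as $q\to\infty$. Our main result is the following.

**Theorem 1.2** *(The Gaussian range) There is an absolute constant $K_0$ such that, for each $K\ge K_0$, there are constants $C_K$ and $q_K$ for which the following hold when $q\ge q_K$.*

(i) *Every $A\in OA(q^2,3,q,2)$ satisfies*
$$q^{1/4}\le z_K(A)\le C_K\,q^{3/8}\sqrt{\log q}.$$

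(ii) *If $A$ is the multiplication table of a group whose nontrivial irreducible complex representations have least degree $m$, then*
$$(qm)^{1/4}\le z_K(A)\le C_K(qm)^{1/4}.$$

(iii) *Almost all arrays satisfy $z_K(A)\ge q^{3/8}\sqrt{\log q}$.*

The usual arrays, obtained from addition modulo $q$ or in a finite field, have $m=1$. Their range has order $q^{1/4}$, the smallest possible. The group $SL_2(\mathbb F_\ell)$, with $\ell\ge5$ prime, has $q=\ell^3-\ell$ and $m=(\ell-1)/2$, so its range has order $q^{1/3}$. A typical array has the largest possible order.

Theorem 1.2 is deduced from tail estimates for each individual array. Put
$$h(i,j,k)=\mathbb I\big((i,j,k)\in A\big)-\frac1q,\qquad h[u,v,w]=\sum_{i,j,k}h(i,j,k)u_iv_jw_k,$$
$$B_p=\Big\{u\in[-1,1]^q:\sum_iu_i^2\le p\Big\},\qquad D_A(p)=\max_{u,v,w\in B_p}h[u,v,w].$$
The quantity $D_A(p)$ is a weighted form of the box discrepancy of Linial and Luria [10].

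**Theorem 1.3** *(Two-sided tail estimates) Let $q\ge2$ and $1\le p\le q$.*

(i) *For every array $A$ and every $|f|\le1$,*
$$P\Big(q^2|\hat\mu-\mu|>C\Big(q\sqrt p+D_A(p)+\frac{p^{5/2}}{\sqrt q}\Big)\Big)\le e^{-p}.$$

(ii) *For almost all arrays, simultaneously for all such $p$ and all $|f|\le1$,*
$$P\Big(q^2|\hat\mu-\mu|>C\Big(q\sqrt p+\frac{p^{5/2}}{\sqrt q\log^2q}\Big)\Big)\le e^{-p}.$$

(iii) *For every array $A$ there is an $|f|\le1$, which may depend on $A$ and $p$, such that*
$$P\Big(q^2|\hat\mu-\mu|\ge c\Big(q\sqrt p+D_A(p)+\frac{p^{5/2}}{\sqrt q\log^2q}\Big)\Big)\ge e^{-Cp}.$$

The term $D_A(p)$ in (iii) is attained by the single function $\prod_{s=1}^3\operatorname{sign}(x_s-\frac12)$. The last term arises when two permutations fix about $p/\log q$ symbols each and the third is slightly biased. No array avoids this event. For a general array, a factor $\log^2q$ in this term remains between (i) and (iii).

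**Corollary 1.4** *For every array, every $|f|\le1$ and every $z\ge0$,*
$$P(q|\hat\mu-\mu|\ge z)\le3\exp\big(-c\min\{z^2,\;q^{1/3}z^{2/3}\}\big).$$
*If $A$ is the table of an abelian group and $1\le z\le cq$, then for some $|f|\le1$ the left side is at least $\exp(-C\min\{z^2,q^{1/3}z^{2/3}\})$.*

Replacing $z$ by $q\sigma z$ gives an exponential bound for the probability in Theorem 1.1 when $|f|\le1$.

We know of no earlier exponential inequality for this design on the scale $1/q$. The closest results are those for canonical $U$-statistics by Giné, Latała and Zinn [3] and Adamczak [1], and those for double-indexed permutation statistics by Zou, Xu, Ding and Han [22]. We follow the scheme of [1] and [3], which applies Talagrand's inequality to one family of variables at a time. However, the bound of [1] for order three contains a term of order $p^3$, which exceeds $q\sqrt p$ once $p>q^{2/5}$. To go further we split linear functionals into small and large entries, in the spirit of Montgomery-Smith [14], and we use Maurey's sampling argument [16].

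Section 2 contains the auxiliary results. Theorem 1.3 is proved in Section 3, and Theorem 1.2 and Corollary 1.4 in Section 4.

## 2 Auxiliary Results

We write $\|Y\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|$ for the Euclidean norm of a vector or matrix. The $\varepsilon_i$ are independent random signs, independent of everything else. We use the following known results.

**(T1)** ([9], Theorem 4.12) If $\phi$ is 1-Lipschitz, $\phi(0)=0$ and $\mathcal T\subset\mathbb R^n$ is bounded, then
$$E\sup_{t\in\mathcal T}\Big|\sum\varepsilon_i\phi(t_i)\Big|\le2E\sup_{t\in\mathcal T}\Big|\sum\varepsilon_it_i\Big|.$$

**(T2)** ([19], Theorem 1.4, with the usual variance bound from (T1)) Let the $x_i$ be independent and $Z=\sup_g|\sum\varepsilon_ig_i(x_i)|$, over a separable family with $|g_i|\le U$ and $\sum Eg_i(x_i)^2\le s^2$. If $V\ge s^2+8U\,EZ$, then for $t>0$
$$P(Z\ge EZ+t)\le C\exp\Big(-\frac{ct}U\log\Big(1+\frac{tU}V\Big)\Big).$$

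**(T3)** ([21]) For $n\times n$ matrices $R_k$,
$$E\Big\|\sum\varepsilon_kR_k\Big\|_{op}\le C\Big(\log(2n)\sum\|R_k\|_{op}^2\Big)^{1/2}.$$

**(T4)** (Hanson–Wright, [18]) If $R$ has zero diagonal and $v>0$, then
$$P\Big(\Big|\sum R_{kl}\varepsilon_k\varepsilon_l\Big|>C(\sqrt v\|R\|+v\|R\|_{op})\Big)\le2e^{-v}.$$

**(T5)** ([14]) If $p\ge1$, $|v_i|\le1$ and $\sum v_i^2\le p$, then for all real $b_i$
$$P\Big(\sum\varepsilon_ib_i\ge c\sum|v_ib_i|\Big)\ge e^{-Cp}.$$

**(T6)** (Kwan and Sudakov [7], Theorem 2) Almost all arrays satisfy, for all $I,J,J'\subset[q]$,
$$|h[1_I,1_J,1_{J'}]|\le C\big(\sqrt{|I||J||J'|}\,\log q+q\log^2q\big).$$

Let $a(x,y,\zeta)=Ef(X(x,y,\zeta))$, so that $|a|\le1$. For $q\times q$ matrices define
$$T(M_1,M_2,M_3)=\sum_{i,j,k}\sum_{x,y,\zeta}h(i,j,k)\,a(x,y,\zeta)\,M_1(i,x)M_2(j,y)M_3(k,\zeta).$$
The sum of $h$ over any one index is zero. Hence $T$ vanishes whenever one argument has all its rows equal.

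Let $e_{ix}$ be the matrix units. Put $G=\sum_i\varepsilon_ie_{ix_i}$, where the labels $x_i$ are independent and uniform on $[q]$. Let $G_1,G_2,G_3$ be independent copies of $G$.

The first lemma removes the permutations. It is a comparison of the kind introduced by Hoeffding [6] for sampling without replacement.

**Lemma 2.1** *For $p\ge1$,*
$$\|q^2(\hat\mu-\mu)\|_p\le Cq\sqrt p+64\,\|T(G_1,G_2,G_3)\|_p.$$

**Proof.** Let $P_\pi=\sum_ie_{i\pi(i)}$ and $S=T(P_{\pi_1},P_{\pi_2},P_{\pi_3})$. Then $S$ is the conditional mean of $q^2(\hat\mu-\mu)$ given the permutations. Conditionally, $q^2(\hat\mu-\mu)-S$ is a sum of $q^2$ independent centered variables bounded by 2. Its $L^p$ norm is therefore at most $Cq\sqrt p$.

Let $H=\sum_ie_{ix_i}$. For each value $x$ that occurs among the labels, choose uniformly an $i$ with $x_i=x$ and put $\pi(i)=x$. Complete $\pi$ uniformly at random to a permutation.

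The construction is invariant under relabelling rows and relabelling columns, so $\pi$ is uniform. For the same reason, $E[H(i,x)\mid\pi]$ equals a constant $\alpha$ if $x=\pi(i)$, and equals $(1-\alpha)/(q-1)$ otherwise. The number of $i$ with $x_i=\pi(i)$ is the number of distinct labels, so $\alpha=1-(1-1/q)^q$. Thus $E[H\mid\pi]$ is $\kappa P_\pi$ plus a constant matrix, where
$$\kappa=\alpha-\frac{1-\alpha}{q-1}=1-\Big(1-\frac1q\Big)^{q-1}\ge\frac12.$$

With three independent copies of this construction, $E[T(H_1,H_2,H_3)\mid\pi_1,\pi_2,\pi_3]=\kappa^3S$. Hence $\|S\|_p\le8\|T(H_1,H_2,H_3)\|_p$. Since $EH$ is a constant matrix, $T(H_1,H_2,H_3)$ has conditional mean zero in each argument. Symmetrizing the three arguments in turn costs another factor 8. □

In Lemmas 2.2–2.4, $p$ is an integer with $1\le p\le q$, $Q\ge3$ is real, and $r=\lceil p/\log Q\rceil\le p$. Call a matrix *sparse* if its nonzero entries are $\pm1$ and lie in distinct rows. Define
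$$\begin{aligned}
\mathcal S_r&=\{\text{sparse matrices with at most } r \text{ nonzero entries}\},\\
\mathcal E&=\{M:\|M\|^2\le p/q\},\\
\mathcal F&=\{M\in\mathcal E:\max|M(i,x)|\le1/q\},\\
\mathcal M&=\Big\{M:\max|M(i,x)|\le Q/q,\ \sum|M(i,x)|\le p\Big\},
\end{aligned}$$
and $\mathcal K=\mathcal S_r\cup\mathcal F\cup\mathcal M$. Note that $\mathcal M\subset Q\mathcal F$.

**Lemma 2.2** *Let $N$ be a seminorm on $q\times q$ matrices, and $N_{\mathcal K}=\max_{M\in\mathcal K}N(M)$.*

(i) *We have $\|N(G)\|_p\le C(Q\,EN(G)+N_{\mathcal K})$.*

(ii) *If $N$ is the absolute value of a linear functional, then $\|N(G)\|_p\le CN_{\mathcal K}$.*

(iii) *If $N(M)=\|\mathsf BM\|$ for a linear map $\mathsf B$ into a Euclidean space, and $N(e_{ix})^2\le\beta$ for all $i,x$, then $\|N(G)\|_p\le C(\sqrt{q\beta}+N_{\mathcal K})$.*

**Proof.** (i) and (ii). Write $N(M)=\sup_{\Lambda\in\mathcal L}|\langle\Lambda,M\rangle|$, where $\mathcal L$ has one element in case (ii). Let $R=Q\,EN(G)+N_{\mathcal K}$ in case (i), and $R=N_{\mathcal K}$ in case (ii). We may assume $R>0$. Put $b=R/p$ and $b'=R/r$, so that $b\le b'$ and $pb'\le R\log Q$. Let $\phi_b(t)=\max(-b,\min(b,t))$, applied to matrices entrywise. Every $\Lambda\in\mathcal L$ has three properties.

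(a) *Fewer than $r$ rows contain an entry of modulus greater than $b'$, and the largest moduli in these rows sum to at most $R$.* Both statements follow by testing $\Lambda$ against $\mathcal S_r$.

(b) *At most $pq/Q$ entries have modulus greater than $b$.* Suppose there are $n>pq/Q$ of them. The matrix equal to $(p/n)\operatorname{sign}\Lambda$ on these entries, and zero elsewhere, lies in $\mathcal M$. Its product with $\Lambda$ exceeds $pb=R$, which is impossible.

(c) *The number $s^2=q^{-1}\|\phi_b(\Lambda)\|^2$ is at most $R^2/p$.* Otherwise $M=\sqrt p\,\phi_b(\Lambda)/(qs)$ lies in $\mathcal F$, and $\langle\Lambda,M\rangle\ge\sqrt p\,s>R$.

Put $\psi=\phi_{b'}-\phi_b$. By (a), $N(G)\le R+Z_1+Z_2$, where
$$Z_1=\sup_{\Lambda}\Big|\sum_i\varepsilon_i\phi_b(\Lambda(i,x_i))\Big|,\qquad Z_2=\sup_{\Lambda}\Big|\sum_i\varepsilon_i\psi(\Lambda(i,x_i))\Big|.$$
We claim that
$$EZ_1\le R,\qquad EZ_2\le\frac{2R\log Q}Q.$$
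In case (i), (T1) bounds both means by $2EN(G)\le2R/Q$, because $\phi_b$ and $\psi$ are 1-Lipschitz. In case (ii), (c) gives $EZ_1\le R/\sqrt p$, and (b) gives $EZ_2\le b'p/Q$. This proves the claim.

By (c), we may apply (T2) to $Z_1$ with $U=b$ and $V=9R^2/p$. By (b), the variance for $Z_2$ is at most $b'^2p/Q$. So we may apply (T2) to $Z_2$ with $U=b'$ and $V=17b'R(\log Q)/Q$. For $t=\tau R$ and $\tau\ge1$, the two exponents are at least
$$c\tau p\log\frac{10}9\qquad\text{and}\qquad c\tau r\log\Big(1+\frac Q{17\log Q}\Big).$$
Both are at least a constant multiple of $\tau p$, since $r\log Q\ge p$. Integration gives $\|Z_1\|_p+\|Z_2\|_p\le CR$.

(iii) The vectors $Y_i=\varepsilon_i\mathsf Be_{ix_i}$ are independent and centered, and
$$N(G)^2\le q\beta+\Big|\sum_{i\ne i'}\langle Y_i,Y_{i'}\rangle\Big|.$$
The last sum is four times the average of $\langle\sum_{i\in I}Y_i,\sum_{i\notin I}Y_i\rangle$ over all $I\subset[q]$. By independence and Jensen's inequality, its $L^p$ norm is at most $4\|\langle\mathsf BG,\mathsf BG'\rangle\|_p$, where $G'$ is an independent copy of $G$. Applying (ii) conditionally on $G'$, we obtain
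$$\|N(G)\|_p^2\le\|N(G)^2\|_p\le q\beta+CN_{\mathcal K}\|N(G)\|_p.$$
This implies (iii). □

Next we bound $T$ when none of its arguments is random. Let
$$D_A^*(p)=\max\{h[u,v,w]:\|u\|^2\le p,\ v,w\in B_p\}\ge D_A(p).$$

**Lemma 2.3** *If $M_1,M_2,M_3\in\mathcal K$, then*
$$|T(M_1,M_2,M_3)|\le8Q^3D_A(p)+2r^2\sqrt{p/q}.$$
*For $M_1\in\mathcal E$ and $M_2,M_3\in\mathcal K$, the same holds with $D_A^*(p)$ in place of $D_A(p)$.*

**Proof.** For $M\in\mathcal F$, put $\omega_x=\max(1/q,\|M(\cdot,x)\|/\sqrt p)$. Then $M(\cdot,x)\in\omega_xB_p$ and $\sum_x\omega_x\le2$. So every member of $\mathcal F\cup\mathcal M$ is a nonnegative combination, of total weight at most $2Q$, of one-column matrices whose nonzero column lies in $B_p$. In the same way, a member of $\mathcal E$ is a combination, of total weight at most one, of one-column matrices whose column satisfies $\|u\|^2\le p$.

Suppose first that at most one argument lies in $\mathcal S_r$. Decompose the others as above. For three one-column matrices, $T$ has the form $a(x,y,\zeta)h[u,v,w]$. Now let one matrix be sparse, say the first, with entries $\delta_i$ at $(i,x_i)$ for $i\in I$. Then $T=h[u,v,w]$, where
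$$u_i=\delta_i\,a(x_i,y,\zeta)\,\mathbb I(i\in I)$$
defines a vector in $B_p$. The other positions of the sparse matrix are treated in the same way. Hence $|T|\le(2Q)^3D_A(p)$, with $D_A^*(p)$ if $M_1\in\mathcal E$.

Suppose next that two arguments lie in $\mathcal S_r$, say the first two, with nonzero rows $I$ and $J$. Put $\gamma_k=\sum_\zeta|M_3(k,\zeta)|$. Then $\gamma\in2QB_p$ and $\sum\gamma_k\le\sqrt{pq}$. Since $|h|\le h+2/q$,
$$|T|\le h[1_I,1_J,\gamma]+\frac2q|I||J|\sum_k\gamma_k\le2QD_A(p)+2r^2\sqrt{p/q}.$$
The other positions are again the same. If the remaining argument is $M_1\in\mathcal E$, its vector $\gamma$ satisfies $\|\gamma\|^2\le p$, and we use $D_A^*(p)$. □

Put $\Psi=q\sqrt p+p^{5/2}/\sqrt q$. Taking geometric means of the two terms gives
$$p^sq^{11/8-3s/4}\le\Psi\qquad(1/2\le s\le5/2).\tag{2.1}$$
The following lemma shows that one random argument already makes $T$ smaller than $\Psi$ by a power of $q$.

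**Lemma 2.4** *For every array,*
$$E\max_{M_1,M_2\in\mathcal S_p\cup\mathcal E}|T(M_1,M_2,G_3)|\le C\,\Psi\,q^{-1/16}\sqrt{\log q}.$$

**Proof.** The constant $1/q$ is the average of the indicators of the $q$ arrays obtained by shifting the third column of $A$ modulo $q$. It therefore suffices to prove the bound, for every array, with $h$ replaced by the indicator of $A$. Call the resulting form $T'$.

Condition on the labels $\zeta_k$ of $G_3$ and put $a_k(x,y)=a(x,y,\zeta_k)$. Then
$$T'=\sum_{i,j,x,y}\varepsilon_{L(i,j)}\,a_{L(i,j)}(x,y)\,M_1(i,x)M_2(j,y).$$
By symmetry in the first two arguments, there are three cases.

*Case 1: $M_1,M_2\in\mathcal E$.* Let $\Pi_k$ be the permutation matrix with entries $\mathbb I(L(i,j)=k)$. Then
$$|T'|\le\frac pq\Big\|\sum_k\varepsilon_k\Pi_k\otimes a_k\Big\|_{op},\qquad\|\Pi_k\otimes a_k\|_{op}\le q.$$
By (T3), the expected maximum is at most
$$Cp\sqrt{q\log q}.\tag{2.2}$$

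For the other cases, call $\alpha=(i,x,\delta)\in[q]^2\times\{\pm1\}$ an *atom*, and regard a sparse matrix as a set of atoms. There are at most $q^{6t}$ pairs of $t$-tuples of atoms. For $\alpha=(i,x,\delta)$ and $\beta=(j,y,\delta')$, put
$$F(\alpha,\beta)=\delta\delta'\,\varepsilon_{L(i,j)}\,a_{L(i,j)}(x,y).$$
We write $E^*$ for expectation over a sample of atoms, with the signs $\varepsilon_k$ held fixed.

*Case 2: $M_1,M_2\in\mathcal S_p$.* Take $t=\lceil\sqrt p\rceil$. Consider $t$-tuples $(\alpha_s)$ and $(\beta_{s'})$ with row indices $i_s$ and $j_{s'}$. The sum $\sum_{s,s'}F(\alpha_s,\beta_{s'})$ is linear in the $\varepsilon_k$, and the coefficient of $\varepsilon_k$ has modulus at most
$$n_k=\#\{(s,s'):L(i_s,j_{s'})=k\}.$$
By Hoeffding's inequality and a union bound, there is a random variable $\Xi$ with $E\Xi\le C\sqrt{t\log q}$ such that, for all pairs of tuples,
$$\Big|\sum_{s,s'}F(\alpha_s,\beta_{s'})\Big|\le\Xi\|n\|.$$

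Let $M_1$ and $M_2$ have nonempty row sets $I$ and $J$. Sample the $\alpha_s$ and $\beta_{s'}$ independently and uniformly from their atoms. Two distinct index pairs $(s,s')$ produce the same symbol with probability at most $1/\min(|I|,|J|)$. Indeed, one of the sampled rows or columns occurs in only one of the pairs, and the others leave just one value for it. Thus $E^*\|n\|^2\le t^2+t^4/\min(|I|,|J|)$, and
$$|T'|=\frac{|I||J|}{t^2}\Big|E^*\sum_{s,s'}F(\alpha_s,\beta_{s'})\Big|\le\Xi\Big(\frac{p^2}t+p^{3/2}\Big).$$
The expected maximum is therefore at most
$$Cp^{7/4}\sqrt{\log q}.\tag{2.3}$$

*Case 3: $M_1\in\mathcal S_p$ and $M_2\in\mathcal E$.* Put
$$\Phi(\alpha,\alpha')=\frac1q\sum_{j,y}F(\alpha,(j,y,1))\,F(\alpha',(j,y,1)).$$
Let $\Phi^\circ$ equal $\Phi$ for atoms in different rows, and zero otherwise. Since $\Phi(\alpha,\alpha)\le q$, the Cauchy–Schwarz inequality gives
$$|T'|^2\le p\Big(pq+\Big|\sum_{\alpha,\alpha'\in M_1}\Phi^\circ(\alpha,\alpha')\Big|\Big).\tag{2.4}$$

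Take $t=\lceil q^{1/3}\rceil$ and $v=t\log q$. For $t$-tuples with row indices $i_s$ and $i'_{s'}$, the sum $\sum_{s,s'}\Phi^\circ(\alpha_s,\alpha'_{s'})$ is a quadratic form in the $\varepsilon_k$ with zero diagonal. Its coefficients are bounded in modulus by
$$n_{kl}=\#\{(s,s',j):L(i_s,j)=k,\ L(i'_{s'},j)=l\}.$$
Every row and column of $(n_{kl})$ sums to $t^2$, so the operator norm of the form is at most $t^2$. Apply (T4) with $\tau v$ in place of $v$, for $\tau\ge1$, and take a union bound over at most $e^{6v}$ pairs of tuples. We obtain a random variable $\Xi'$ with $E\Xi'\le C$ such that, for all pairs of tuples,
$$\Big|\sum_{s,s'}\Phi^\circ(\alpha_s,\alpha'_{s'})\Big|\le\Xi'\big(\sqrt v\,\|n\|+vt^2\big).$$

Sample both tuples independently and uniformly from the atoms of $M_1$, whose row set is $I$. The number $\|n\|^2$ counts ordered pairs of triples $(s,s',j)$ which give the same $(k,l)$. Pairs with the same $(s,s')$ contribute $qt^2$.

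Now fix two different index pairs and the column $j$ of the first triple. Suppose, for example, that their second indices differ. The first symbol determines the column of the second triple. The second symbol then determines a sampled row which is independent of the other rows involved. So a match has probability at most $1/|I|$. Hence $E^*\|n\|^2\le qt^2+qt^4/|I|$.

Averaging as in Case 2, we get
$$\begin{aligned}\Big|\sum_{\alpha,\alpha'\in M_1}\Phi^\circ(\alpha,\alpha')\Big|&\le\Xi'\Big(\sqrt{vq}\Big(\frac{p^2}t+p^{3/2}\Big)+vp^2\Big)\\&\le C\,\Xi'\big(p^2q^{1/3}+p^{3/2}q^{2/3}\big)\log q.\end{aligned}$$
By (2.4), the expected maximum is at most
$$C\big(p\sqrt q+p^{3/2}q^{1/6}+p^{5/4}q^{1/3}\big)\sqrt{\log q}.\tag{2.5}$$

Finally, (2.1) shows that each of $pq^{5/8}$, $p^{7/4}q^{1/16}$, $p^{3/2}q^{1/4}$ and $p^{5/4}q^{7/16}$ is at most $\Psi$. The lemma follows from (2.2), (2.3) and (2.5). □

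From here on $p$ need not be an integer. Put $\xi_x=\operatorname{sign}(x-\frac{q-1}2)$ for $x\in[q]$, with $\operatorname{sign}0=0$. Write $\bar u=q^{-1}\sum u_i$.

**Lemma 2.5** *Let $\pi$ be a uniform random permutation, $p\ge1$, $d\in\mathbb R^q$ and $u\in B_p$. Then*
$$P\Big(\Big|\sum_id_i\xi_{\pi(i)}\Big|\ge c\,\Big|\sum_id_i(u_i-\bar u)\Big|\Big)\ge e^{-Cp}.$$

**Proof.** Let $\Delta=|\sum d_i(u_i-\bar u)|$. For a pair $e=(i,i')$, put $d_e=d_i-d_{i'}$ and $v_e=(u_i-u_{i'})/2$. The average of $v_ed_e$ over all pairs of distinct indices has modulus $\Delta/(q-1)$. So there are $\lfloor q/2\rfloor$ disjoint pairs with $\sum_e|v_ed_e|\ge\Delta/2$. For these pairs, $|v_e|\le1$ and $\sum v_e^2\le p$.

Condition on the unordered sets $\{\pi(i),\pi(i')\}$. The sum $\sum d_i\xi_{\pi(i)}$ then has the law of
$$R+\sum_e\varepsilon_e\eta_ed_e,\qquad\eta_e=\tfrac12|\xi_{\pi(i)}-\xi_{\pi(i')}|\in[0,1],$$
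where $R$ and the $\eta_e$ are determined by the conditioning. A direct count gives $E\eta_e\ge1/2$. So with probability at least $1/3$,
$$\sum\eta_e|v_ed_e|\ge\tfrac14\sum|v_ed_e|\ge\Delta/8.$$
On this event, apply (T5) in the direction of the sign of $R$. □

**Lemma 2.6** *Let $1\le p\le q$.*

(i) *Every array satisfies $D_A(p)\le\sqrt q\,p^{3/2}$ and $D_A^*(p)\le p^{1/4}D_A(p)+p^{7/4}$.*

(ii) *An array satisfying (T6) has $D_A(p)\le C(p^{3/2}\log^4q+q\log^2q)$.*

(iii) *For a group table as in Theorem 1.2(ii), $D_A(p)\le p^{3/2}\sqrt{q/m}$. If $p\le q/\min(m,4\log(3q))$, then also $D_A(p)\ge\frac18p^{3/2}\sqrt{q/m}$.*

**Proof.** (i) Each slice $h(i,\cdot,\cdot)$ has operator norm at most one. Hence
$$|h[u,v,w]|\le\|v\|\|w\|\sum|u_i|,$$
which gives the first bound. For the second, let $\|u\|^2\le p$. The entries of modulus at most $p^{1/4}$ form a vector in $p^{1/4}B_p$. The moduli of the other entries sum to at most $p^{3/4}$.

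(ii) For $u\in B_p$, write $u=\int_0^1(1_{\{u>s\}}-1_{\{u<-s\}})\,ds$. Each level set has size at most $\min(q,p/s^2)$, and
$$\int_0^1\min(\sqrt q,\sqrt p/s)\,ds\le C\sqrt p\log q.$$
Decompose all three vectors in this way and apply (T6).

(iii) The upper bound is the mixing inequality of Gowers [4] and Babai, Nikolov and Pyber [2]. It states that $\|u*v\|\le\sqrt{q/m}\,\|u\|\|v\|$ when $\sum v=0$, where $(u*v)(g)=\sum_{g_1g_2=g}u(g_1)v(g_2)$. It applies because $h[u,v,w]=\langle u*(v-\bar v),w\rangle$.

For the lower bound, let $\rho$ be a nontrivial irreducible unitary representation of degree $m$. For unit vectors $\alpha,\beta,\gamma\in\mathbb C^m$, put
$$u(g)=\langle\rho(g)\alpha,\beta\rangle,\qquad v(g)=\langle\rho(g)\gamma,\alpha\rangle,\qquad w(g)=\overline{\langle\rho(g)\gamma,\beta\rangle}.$$
By the Schur orthogonality relations, each function has sum zero and squared norm $q/m$, and $h[u,v,w]=(q/m)^2$.

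Choose $\alpha,\beta,\gamma$ independently and uniformly on the unit sphere. For $0<t<1$, the squared modulus of each of the $3q$ values exceeds $t$ with probability $(1-t)^{m-1}$. So for some choice, all squared moduli are at most $\min(1,4\log(3q)/m)$.

Multiply the three functions by $\sqrt{pm/q}$. Under the stated restriction on $p$, their real and imaginary parts lie in $B_p$. Expanding $h$ into eight terms gives $p^{3/2}\sqrt{q/m}\le8D_A(p)$. □

## 3 Proof of Theorem 1.3

**Proof.** (i) Since $B_{2p}\subset\sqrt2B_p$, we have $D_A(2p)\le2^{3/2}D_A(p)$. We may therefore assume that $p$ is an integer. By Lemma 2.1 and Markov's inequality, it suffices to show that
$$\|T(G_1,G_2,G_3)\|_p\le C(\Psi+D_A(p)).$$

Fix $G_3$ and let $E_2$ denote expectation over $G_2$. Given the labels of $G_2$, each $T(e_{ix},G_2,G_3)$ is a sum of $q$ independent signs with coefficients of modulus at most 2. Its second moment is at most $4q$. The expected maximum of its modulus over $(i,x)$ is at most $C\sqrt{q\log q}$. Hence, for every $Q\ge3$,
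$$\begin{aligned}E_2\max_{M\in\mathcal E}|T(M,G_2,G_3)|&\le2q\sqrt p,\\ E_2\max_{M\in\mathcal S_r\cup\mathcal M}|T(M,G_2,G_3)|&\le Cp\sqrt{q\log q}.\end{aligned}\tag{3.1}$$

Take $Q=3$. Apply Lemma 2.2(ii) to $G_1$, conditionally on $G_2$ and $G_3$. Next apply Lemma 2.2(i) to $G_2$, conditionally on $G_3$, and use (3.1). Finally apply Lemma 2.2(i) to $G_3$. The result is
$$\begin{aligned}\|T(G_1,G_2,G_3)\|_p\le C\Big(&q\sqrt p+p\sqrt{q\log q}+E\max_{M_1,M_2\in\mathcal K}|T(M_1,M_2,G_3)|\\&+\max_{M_1,M_2,M_3\in\mathcal K}|T(M_1,M_2,M_3)|\Big).\end{aligned}$$
By (2.1), Lemma 2.3 and Lemma 2.4, the right side is at most $C(\Psi+D_A(p))$.

(ii) Let $A$ satisfy (T6). If $p\le q^{3/4}$, then $D_A(p)\le Cq\sqrt p$. This follows from Lemma 2.6(i) when $p\le\sqrt q$, and from Lemma 2.6(ii) otherwise. Also $\Psi\le2q\sqrt p$ in this range, so part (i) gives the assertion.

Now let $q^{3/4}\le p\le q$, with $p$ an integer. Lemma 2.6(i), (ii) and (2.1) give
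$$D_A^*(p)\le Cp^{7/4}\log^4q\le C\Psi q^{-1/16}\log^4q.\tag{3.2}$$
Take $Q=\max(3,q^{1/60})$, so that $r\le Cp/\log q$. By Lemma 2.2(ii),
$$\|T(G_1,G_2,G_3)\|_p\le C\|N'(G_2)\|_p+C\|N''(G_2)\|_p,$$
where, for fixed $G_3$,
$$N'(M)=\max_{M_1\in\mathcal S_r\cup\mathcal M}|T(M_1,M,G_3)|,\qquad N''(M)=\max_{M_1\in\mathcal E}|T(M_1,M,G_3)|.$$

We treat $N'$ by Lemma 2.2(i) and (3.1). The seminorm $N''$ is Euclidean, since
$$N''(M)^2=\frac pq\sum_{i,x}T(e_{ix},M,G_3)^2,$$
and it satisfies $N''(e_{jy})^2\le4pq$. We treat it by Lemma 2.2(iii), which avoids a factor $Q$ in front of $q\sqrt p$. Together these give
$$\|T(G_1,G_2,G_3)\|_p\le C\big(q\sqrt p+Qp\sqrt{q\log q}+\|N_3(G_3)\|_p\big),$$
where
$$N_3(M)=\max\{|T(M_1,M_2,M)|:M_1\in\mathcal K\cup\mathcal E,\ M_2\in\mathcal K\}.$$

Since $\mathcal K\subset\mathcal S_p\cup Q\mathcal E$, Lemma 2.4 gives $EN_3(G_3)\le CQ^2\Psi q^{-1/16}\sqrt{\log q}$. We now use Lemma 2.2(i), Lemma 2.3, (2.1) and (3.2), and obtain
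$$\|T(G_1,G_2,G_3)\|_p\le C\Big(q\sqrt p+r^2\sqrt{p/q}+Q^3\Psi q^{-1/16}\log^4q\Big).$$
Because $Q^3\le27q^{1/20}$, the last term is at most $C\Psi/\log^2q$. Lemma 2.1 and Markov's inequality complete the proof of (ii).

(iii) It suffices to find a function for each of the three terms, and then to use the function belonging to the largest term.

*The term $q\sqrt p$.* Take $f(x_1,x_2,x_3)=\operatorname{sign}(qx_1-\lfloor qx_1\rfloor-\frac12)$. Then $q^2(\hat\mu-\mu)$ is a sum of $q^2$ independent signs. Apply (T5) with all $v_i=\sqrt p/q$.

*The term $D_A(p)$.* Take $f=\prod_{s=1}^3\operatorname{sign}(x_s-\frac12)$. Then $a(x,y,\zeta)=\xi_x\xi_y\xi_\zeta$. Given the permutations, $q^2(\hat\mu-\mu)$ is symmetrically distributed about
$$S=h[\xi\circ\pi_1,\xi\circ\pi_2,\xi\circ\pi_3].$$
Choose $u,v,w\in B_p$ with $h[u,v,w]=D_A(p)$. Apply Lemma 2.5 three times, each time conditionally on the earlier permutations. This replaces $u$ by $\xi\circ\pi_1$, then $v$ by $\xi\circ\pi_2$, and then $w$ by $\xi\circ\pi_3$. In each step the coefficients $d_i$ sum to zero, so centering has no effect. We get $P(|S|\ge cD_A(p))\ge e^{-Cp}$. By the conditional symmetry, $q^2|\hat\mu-\mu|\ge|S|$ with conditional probability at least $1/2$.

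*The last term.* If $p<\log q$, this term is at most $q\sqrt p$. Otherwise put $r=\lfloor p/\log q\rfloor$, so that $p/(2\log q)\le r\le q$. Let $n_k$ be the number of cells $(i,j)$ with $i,j<r$ and $L(i,j)=k$. Let $\theta$ be a rearrangement of $\xi$ whose zero entry, if there is one, is at a symbol with the smallest $n_k$. Then
$$\sum\theta_k=0,\qquad\sum n_k\theta_k^2\ge r^2/2.$$
Let $f$ be constant on each cell, with value
$$a(x,y,\zeta)=\mathbb I(x<r,\ y<r)\,\theta_{L(x,y)}\,\xi_\zeta.$$
Then $\mu=0$. With probability at least $q^{-2r}\ge e^{-2p}$, both $\pi_1$ and $\pi_2$ fix each of $0,\dots,r-1$. On this event,
$$q^2(\hat\mu-\mu)=\sum_kn_k\theta_k\xi_{\pi_3(k)}.$$
Apply Lemma 2.5 to $\pi_3$, with $d_k=n_k\theta_k$ and $u=\sqrt{p/q}\,\theta\in B_p$. With probability at least $e^{-Cp}$, the modulus of this sum is at least $cr^2\sqrt{p/q}$. This is at least a constant multiple of $p^{5/2}/(\sqrt q\log^2q)$. □

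## 4 Proofs of Theorem 1.2 and Corollary 1.4

**Proof of Theorem 1.2.** We begin with the lower bounds. Suppose that, for some $C_1\ge1$ and all $|f|\le1$,
$$P(q|\hat\mu-\mu|>C_1\sqrt p)\le e^{-p}\qquad(1\le p\le p_0).\tag{4.1}$$
Let $K\ge6C_1^2$. For $z<2C_1$, the right side of (1.1) exceeds one. For $2C_1\le z\le\sqrt{p_0}$, inequality (1.1) follows from (4.1) with $p=z^2/(4C_1^2)$. Hence $z_K(A)\ge\sqrt{p_0}$.

By Theorem 1.3(i), inequality (4.1) holds with an absolute $C_1$ if $p_0\le q^{3/4}$ and $D_A(p)\le q\sqrt p$ for all $1\le p\le p_0$. By Lemma 2.6(i), we may take $p_0=\sqrt q$ for every array. By Lemma 2.6(iii), we may take $p_0=\sqrt{qm}$ for a group table; here $\sqrt{qm}\le q^{3/4}$ because $m^2\le q$. For almost all arrays, Theorem 1.3(ii) gives (4.1) with $p_0=q^{3/4}\log q$, once this is at most $q$. This proves all three lower bounds.

For the upper bounds, let $c_2$ and $C_2$ be the constants in Theorem 1.3(iii). Suppose that $1\le p\le q$ and
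$$\frac{c_2}q\Big(D_A(p)+\frac{p^{5/2}}{\sqrt q\log^2q}\Big)\ge z,\qquad\text{where }z=\sqrt{K(C_2+1)p}.\tag{4.2}$$
Then some $|f|\le1$ satisfies
$$P(q|\hat\mu-\mu|\ge z)\ge e^{-C_2p}>2e^{-z^2/K},$$
so $z_K(A)\le z$.

Let $\kappa$ be a sufficiently large constant depending on $K$, and let $q$ be large. For every array, the second term ensures (4.2) at $p=\kappa q^{3/4}\log q$. For a group table, take $p=\kappa\sqrt{qm}$. Then $p\le\kappa q^{3/4}\le q/(4\log(3q))$, so Lemma 2.6(iii) gives $D_A(p)\ge\frac\kappa8q\sqrt p$. Again (4.2) holds. □

**Proof of Corollary 1.4.** By Theorem 1.3(i) and Lemma 2.6(i), for $1\le p\le q$,
$$P\big(q|\hat\mu-\mu|>C(\sqrt p+p^{3/2}/\sqrt q)\big)\le e^{-p}.$$
Since $q|\hat\mu-\mu|\le2q$, we may assume that $0<z\le2q$. Take $p=c\min\{z^2,q^{1/3}z^{2/3}\}$ with $c$ small. Then $p\le q$ and the threshold above is less than $z$. This proves the first assertion when $p\ge1$. When $p<1$, it holds because $3e^{-p}>1$.

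For an abelian group we have $m=1$, so Lemma 2.6(iii) gives $D_A(p)\ge\frac18\sqrt q\,p^{3/2}$ for all $1\le p\le q$. Take $p=C\min\{z^2,q^{1/3}z^{2/3}\}$ with $C$ large. This lies in $[1,q]$ when $1\le z\le cq$ and $c$ is small enough. The second assertion now follows from Theorem 1.3(iii). □
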